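\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\overline{\mathbb B}}
\newcommand{\cB}{\overline B}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bd}{\mathbf d}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
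\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\Om}{\widehat\Omega}
\newcommand{\siga}{\sigma_{\mathbf a}}
\newcommand{\tal}{\widetilde\alpha}
\newcommand{\Np}{N^{\rm pre}}
\newcommand{\sdp}{\partial^{\rm pre}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\GS}{{\rm({\bf GS})}}
\newcommand{\GSa}{{\rm({\bf GS}$_\alpha$)}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sur}{sur}

\title{Sequential Extremal Principle beyond Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremal principle with Fr\'echet normals holds for all closed sets only in Asplund spaces.
We prove that it holds for weak$^*$ closed sets in every dual Banach space, for instance in $L^\infty$, $\ell^1$ and spaces of measures, and that the normals can be taken in the predual.
The resulting separation condition is necessary and sufficient for approximate stationarity, at a point or along a sequence, with exact constants.
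The proof rests on a new variational principle: for a weak$^*$ lower semicontinuous function on any dual space, the norm in Ekeland's principle can be replaced by a convex continuously Fr\'echet differentiable function, with the same estimates.
A version of the extremal principle with $\eps$-normals holds in every Banach space for weakly closed sets one of which is boundedly weakly compact.
As applications, we obtain a multiplier rule for minimising sequences which needs no qualification condition, and an exact dual formula for the modulus of surjection of a mapping with weak$^*$ closed graph.
\end{abstract}

\section{Introduction}

This paper carries the \emph{sequential extremal principle} of Cuong, Kruger and Thao \cite{CuoKru,CKT}, and with it the conventional extremal principle \cite{KruMor80,MorSha96,Mor06}, into non-Asplund spaces, while keeping Fr\'echet normals in its conclusion.
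These normals matter because they turn the principle into an equivalence: separation by Fr\'echet normals characterises approximate stationarity, and hence also its negation, transversality.

We start with the definitions from \cite[Section~2]{CKT}.
Let $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ be nonempty subsets of a Banach space $X$.
Equip $X^n$ with the maximum norm, and put $\Om:=\Omega_1\times\ldots\times\Omega_n$ and
\[
\zeta(\by):=d\Big(0,\bigcap_{i=1}^n(\Omega_i-y_i)\Big),\qquad \by=(y_1,\ldots,y_n)\in X^n,
\]
where $d(0,\emptyset)=+\infty$.
A \emph{sequence of translations} is a sequence $\siga=\{\ba^k\}\subset X^n\setminus\{0\}$ converging to $0$.

\begin{definition}[Sequential approximate stationarity]\label{D1}
Let $\sigma_0=\{\bx_0^k\}\subset\Om$ and $\al>0$.
For a sequence of translations $\siga$, put
\[
\tal(\sigma_0;\siga):=\inf_{\{\bu^k\}\subset\Om,\;\bu^k-\bx_0^k\to0}\;
\limsup_{k\to\infty}\frac{\|\ba^k\|}{\zeta(\bu^k+\ba^k)}\in[0,+\infty].
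\]
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is \emph{approximately $\al$-stationary} (resp., \emph{approximately stationary}) at $\sigma_0$ if $\tal(\sigma_0;\siga)<\al$ (resp., $\tal(\sigma_0;\siga)=0$) for some $\siga$.
\end{definition}

The collection is \emph{extremal} at $\sigma_0$ if $\liminf_k\zeta(\bx_0^k+\ba^k)>0$ for some $\siga$; it is then approximately stationary.
The conventional properties at a point $\bar x\in\bigcap_i\Omega_i$ correspond to the constant sequence $\bx_0^k=(\bar x,\ldots,\bar x)$.

Call a sequence of pairs $(\bx^k,\bx^{*k})\in\Om\times(X^*)^n$ \emph{admissible} if $\bx^k-\bx_0^k\to0$ and $\sum_i\|x_i^{*k}\|=1$ for all $k$.
The generalised separation conditions of \cite{CKT} for such a sequence are
\[
\text{\GSa}\quad\limsup_{k\to\infty}\Big\|\sum_{i=1}^nx_i^{*k}\Big\|<\al,
\qquad\qquad
\text{\GS}\quad\lim_{k\to\infty}\Big\|\sum_{i=1}^nx_i^{*k}\Big\|=0.
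\]
The following theorem is proved in \cite[Section~3]{CKT}; its version at a point is Kruger's extended extremal principle \cite{Kru03}.
The symbol $N^F$ denotes the Fr\'echet normal cone.

\begin{theorem}[Cuong, Kruger and Thao]\label{Told}
Let $\Omega_1,\ldots,\Omega_n$ be closed.
Assume that $X$ is Asplund or that all the sets are convex.
Then approximate $\al$-stationarity (resp., approximate stationarity) at $\sigma_0$ is equivalent to the existence of an admissible sequence with $x_i^{*k}\in N^F_{\Omega_i}(x_i^k)$ satisfying \GSa\ (resp., \GS).
\end{theorem}

For nonconvex sets in other Banach spaces, the available results are necessary conditions in terms of larger cones, such as Clarke's \cite{ZheNg11,CuoKru25,CKT}.
The Clarke condition is not sufficient even in the plane: the graph of $|\cdot|$ is transversal to the vertical axis, although its Clarke normal cone at the origin is $\R^2$.

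The Asplund assumption cannot simply be dropped.
The Fr\'echet extremal principle for all closed sets characterises Asplund spaces \cite{MorSha96}, as does the fuzzy sum rule \cite{Fab89}.
This excludes $L^\infty$, $W^{1,\infty}$, $\ell^\infty$, $\ell^1$ and spaces of measures, where many problems of control, economics and sparse optimisation are posed.
However, all these spaces are duals, and the sets arising in such problems are often weak$^*$ closed, since this is what existence theorems require.
Our main result says that for such sets no assumption on the geometry of the space is needed.
It suffices that the sets be \emph{bw$^*$-closed}, that is, have weak$^*$ closed intersections with all closed balls.

\begin{theorem}[Sequential extended extremal principle in dual spaces]\label{Tmain}
Let $X$ be the dual of an arbitrary Banach space $X_*$, the sets $\Omega_1,\ldots,\Omega_n\subset X$ be bw$^*$-closed, $\sigma_0\subset\Om$ and $\al>0$.
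The collection $\{\Omega_1,\ldots,\Omega_n\}$ is approximately $\al$-stationary (resp., approximately stationary) at $\sigma_0$ if and only if there is an admissible sequence with
\[
x_i^{*k}\in N^F_{\Omega_i}(x_i^k)\cap X_*\qquad(i=1,\ldots,n,\;k\in\N)
\]
satisfying \GSa\ (resp., \GS).
\end{theorem}

The weak$^*$ topology appears only in the hypothesis.
The normals, the stationarity property and all the limits refer to the norm.
In $L^\infty$, the normals provided by the theorem are integrable functions rather than finitely additive measures.
In the space of measures on a compact set, they are continuous functions.

Our starting point is the suggestion in \cite{CKT} to fix the translations.
For a fixed translation, emptiness of the intersection within a ball is a covering property of a weak$^*$ compact set.
It is therefore witnessed by finitely many functionals, and a maximum of finitely many functionals can be smoothed.
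Alternating this observation with Ekeland's principle removes the nonsmooth norm altogether.
Besides Theorem~\ref{Tmain}, this gives the following results.
\begin{enumerate}
\item
A smooth variational principle in every dual space (Theorem~\ref{TVP}).
In particular, a weak$^*$ lower semicontinuous function has Fr\'echet subgradients in the predual on a norm dense subset of its domain.
\item
An extended extremal principle with $\eps$-normals in every Banach space, for weakly closed sets one of which is boundedly weakly compact (Theorem~\ref{Tall}).
\item
A fuzzy sum rule and a sequential multiplier rule in dual spaces, both free of qualification conditions (Theorems~\ref{Tsum} and~\ref{Tmult}).
\item
An exact dual formula for the modulus of surjection of a mapping with weak$^*$ closed graph between arbitrary dual spaces (Theorem~\ref{Tsur}).
\end{enumerate}

The closest earlier results known to us are the following.
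For \emph{convex} weak$^*$ closed sets and convex weak$^*$ lower semicontinuous functions, normals and subgradients in the predual were found by Phelps \cite{Phe64} and by Br{\o}ndsted and Rockafellar \cite{BroRoc65}.
The smooth variational principles of Borwein and Preiss \cite{BorPre87} and of Deville, Godefroy and Zizler \cite{DGZ93} apply to all lower semicontinuous functions, but need a smooth norm or bump function.
We borrow from \cite{BorPre87} the construction of the perturbation as a series.
The principles of Stegall \cite{Ste78} and of Deville and Maaden \cite{DevMaa99} give smooth perturbations in spaces with the Radon--Nikod\'ym property, including $\ell^1$.
They do not place the minimiser near a prescribed point, which is essential here.
Weak compactness was used as a substitute for reflexivity in the proximal analysis of Borwein and Strojwas \cite{BorStr86}.

The variational principle is proved in Section~\ref{S2}.
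Section~\ref{S3} contains the separation results, the proof of Theorem~\ref{Tmain} and an example showing that the closedness assumption must be imposed on every set.
The applications are in Section~\ref{S4}, and Section~\ref{S5} states a remaining question.

\subsubsection*{Preliminaries}

All spaces are real.
We write $B_r(x)$ and $\cB_r(x)$ for open and closed balls, $\B_X$ for the closed unit ball, $\iota_\Omega$ for the indicator function of $\Omega$, and $\Delta v:=(v,\ldots,v)\in X^n$.
Functions take values in $\R\cup\{+\infty\}$.
Products carry the maximum norm, and their duals and preduals the sum norm.

\paragraph*{Normals and subgradients.}
For $\eps\ge0$, $x\in\Omega$ and, respectively, $x\in\dom f$, put
\begin{align*}
N^\eps_\Omega(x)&:=\Big\{x^*\in X^*\;\Big|\;\limsup_{\Omega\ni u\to x,\,u\ne x}\frac{\ang{x^*,u-x}}{\|u-x\|}\le\eps\Big\},\\
\partial^Ff(x)&:=\Big\{x^*\in X^*\;\Big|\;\liminf_{u\to x,\,u\ne x}\frac{f(u)-f(x)-\ang{x^*,u-x}}{\|u-x\|}\ge0\Big\}.
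\end{align*}
The elements of $N^\eps_\Omega(x)$ are called \emph{$\eps$-normals}, and $N^F_\Omega(x):=N^0_\Omega(x)=\partial^F\iota_\Omega(x)$.
The components of an $\eps$-normal to $\Om$ are $\eps$-normals to the sets $\Omega_i$.
Conversely, an $n$-tuple of $\eps$-normals is an $n\eps$-normal to $\Om$.

\paragraph*{Dual spaces.}
Unless stated otherwise, $X$ is the dual of a Banach space $X_*$, which we regard as a closed subspace of $X^*$.
We abbreviate
\[
\Np_\Omega(x):=N^F_\Omega(x)\cap X_*,\qquad \sdp f(x):=\partial^Ff(x)\cap X_*,
\]
and write $s_C(x):=\sup_{z\in C}\ang{z,x}$ for a nonempty $C\subset X_*$.

A function is \emph{bw$^*$-lsc} if its restriction to each closed ball is weak$^*$ lower semicontinuous.
Such functions are norm lower semicontinuous and bounded below on bounded sets.
The class is stable under addition and contains the norm.
If $X_*$ is separable, a set is bw$^*$-closed exactly when it is weak$^*$ sequentially closed.
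Typical nonconvex bw$^*$-closed sets are:
\begin{enumerate}
\item
the sequences in $\ell^\infty(\R^m)$ with $(x_j,x_{j+1})\in G_j$ for all $j$, where the $G_j\subset\R^{2m}$ are arbitrary closed sets;
\item
the solutions in $W^{1,\infty}([0,1];\R^m)$ of $\dot x\in G(x)$, where $G$ has closed graph and convex values;
\item
the measures on a compact space that are supported by at most $m$ points.
\end{enumerate}

\paragraph*{Ekeland's principle.}
We use the following form of the result of \cite{Eke74}.
Let $f$ be lower semicontinuous on a Banach space, $\eps,\la>0$, and $f(x_0)<\inf f+\eps$.
Then there is an $x_1\in B_\la(x_0)$ such that $f(x_1)\le f(x_0)$ and $x_1$ minimises $f+(\eps/\la)\|\cdot-x_1\|$.

\section{Smooth variational principle}\label{S2}

Given a nonempty finite set $A\subset X_*$, a point $x_0\in X$ and a $\theta>0$, consider the standard smoothed maximum
\begin{equation}\label{soft}
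h(x):=\theta\log\Big(\frac1{|A|}\sum_{z\in A}\exp\frac{\ang{z,x-x_0}}{\theta}\Big).
\end{equation}
We call functions of this form \emph{elementary}.
The function $h$ is convex, weak$^*$ continuous and Fr\'echet differentiable.
Its derivative is Lipschitz and takes values in the convex hull of $A$.
Moreover,
\begin{equation}\label{soft2}
h(x_0)=0\quad\text{and}\quad h(x)\ge\max_{z\in A}\ang{z,x-x_0}-\theta\log|A|\quad(x\in X).
\end{equation}
If $A=-A$, then $h\ge0$ by the inequality between the arithmetic and geometric means.

Elementary functions cannot approximate the norm of an infinite-dimensional space uniformly on a ball.
The next lemma shows that they can nevertheless replace it in a one-sided estimate involving a given function.

\begin{lemma}\label{L1}
Let $f$ be bw$^*$-lsc, $K\subset X$ a closed ball, $x_0\in X$, $\mu\in\R$, and $C\subset X_*$ nonempty and convex.
Suppose that
\[
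f(x)+s_C(x-x_0)>\mu\quad\text{for all }x\in K.
\]
Then there is an elementary function $h$ with $h(x_0)=0$, $h'(X)\subset C$ and $\inf_K(f+h)>\mu$.
If $C=-C$, one can take $h\ge0$.
\end{lemma}

\begin{proof}
The sets $\{x\in K\mid f(x)+\ang{z,x-x_0}>\mu\}$, $z\in C$, are relatively weak$^*$ open and cover the weak$^*$ compact set $K$.
Let $A\subset C$ index a finite subcover.
If $C=-C$, replace $A$ by $A\cup(-A)$.
The function $f+\max_{z\in A}\ang{z,\cdot-x_0}$ is weak$^*$ lower semicontinuous on $K$ and exceeds $\mu$ there, so its infimum over $K$ exceeds $\mu$.
By \eqref{soft2}, the function \eqref{soft} with a sufficiently small $\theta$ has the required properties.
\end{proof}

We use this to exchange the penalty in Ekeland's principle for a smooth function and an arbitrarily small new penalty.

\begin{lemma}\label{L2}
Let $f$ be bw$^*$-lsc and bounded below, and $\al,\be,\de>0$.
Suppose that $x_0\in\dom f$ minimises $f+\al\|\cdot-x_0\|$.
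Then there are an $x_1\in B_\de(x_0)$ and an elementary function $h\ge0$ with $h(x_0)=0$ and $\sup_X\|h'\|\le\al$ such that $(f+h)(x_1)\le f(x_0)$ and $x_1$ minimises $f+h+\be\|\cdot-x_1\|$.
\end{lemma}

\begin{proof}
Put $\varphi:=f+\frac\be2\|\cdot-x_0\|$ and $\mu:=f(x_0)-\be\de/2$.
As $f$ is bounded below, there is a closed ball $K$ outside which $\varphi\ge f(x_0)$.
For $C:=\al\B_{X_*}$ we have $s_C=\al\|\cdot\|$, and so $\varphi+s_C(\cdot-x_0)\ge f(x_0)>\mu$.
Lemma~\ref{L1} gives an elementary $h\ge0$ with $h(x_0)=0$, $h'(X)\subset C$ and $\inf_K(\varphi+h)>\mu$.
Outside $K$ we have $\varphi+h\ge f(x_0)$.
Hence
\[
(\varphi+h)(x_0)=f(x_0)<\inf_X(\varphi+h)+\be\de/2.
\]
By Ekeland's principle, some $x_1\in B_\de(x_0)$ satisfies $(f+h)(x_1)\le(\varphi+h)(x_1)\le f(x_0)$ and
\[
(f+h)(x)+\tfrac\be2\|x-x_0\|+\tfrac\be2\|x-x_1\|\ge(f+h)(x_1)+\tfrac\be2\|x_1-x_0\|\quad(x\in X).
\]
The conclusion follows since $\|x-x_0\|-\|x_1-x_0\|\le\|x-x_1\|$.
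\end{proof}

\begin{theorem}[Smooth variational principle]\label{TVP}
Let $X$ be the dual of a Banach space $X_*$, $f$ be bw$^*$-lsc, $\eps,\la>0$, and $f(x_0)<\inf f+\eps$.
Then there are an $\bar x\in B_\la(x_0)$ and a convex function $g:X\to[0,+\infty)$ such that
\begin{enumerate}
\item
$g$ is Fr\'echet differentiable, and weak$^*$ continuous on bounded sets;
\item
$g'$ is a uniformly continuous mapping from $X$ into $X_*$, and $\sup_X\|g'\|<\eps/\la$;
\item
$(f+g)(\bar x)=\min_X(f+g)\le f(x_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an $\eps'\in(0,\eps)$ with $f(x_0)<\inf f+\eps'$, and put $\al_1:=\eps'/\la$ and $f_1:=f$.
By Ekeland's principle, some $x_1\in B_\la(x_0)$ with $f_1(x_1)\le f(x_0)$ minimises $f_1+\al_1\|\cdot-x_1\|$.
Choose positive numbers $\al_2,\al_3,\ldots$ and $\de_1,\de_2,\ldots$ with
\[
\sum_{j\ge1}\al_j<\eps/\la,\qquad\sum_{j\ge1}\de_j<\la-\|x_1-x_0\|.
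\]
Apply Lemma~\ref{L2} successively to $f_j$ and $x_j$ with the parameters $\al_j,\al_{j+1},\de_j$.
This produces points $x_{j+1}\in B_{\de_j}(x_j)$ and elementary functions $h_j\ge0$ with $h_j(x_j)=0$ and $\sup_X\|h_j'\|\le\al_j$.
The function $f_{j+1}:=f_j+h_j$ is again bw$^*$-lsc and bounded below, so the process continues.
For all $j\in\N$ and $x\in X$, we have
\begin{equation}\label{ind}
f_j(x_j)\le f(x_0)\quad\text{and}\quad f_j(x_j)\le f_j(x)+\al_j\|x-x_j\|.
\end{equation}

The sequence $\{x_j\}$ converges in norm to some $\bar x\in B_\la(x_0)$.
Since $0\le h_j\le\al_j\|\cdot-x_j\|$, the series $g:=\sum_jh_j$ converges uniformly on bounded sets.
The series $\sum_jh_j'$ of Lipschitz mappings into $X_*$ converges uniformly on $X$.
Thus $g$ is convex and nonnegative, and satisfies (i) and (ii).

Finally, $f_j(x_j)=f(x_j)+\sum_{l<j}h_l(x_j)$, and the last sum tends to $g(\bar x)$.
Hence $(f+g)(\bar x)\le\liminf_jf_j(x_j)$.
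Letting $j\to\infty$ in \eqref{ind} proves (iii).
\end{proof}

We shall use the principle through the following consequence.
The set $C$ in it may be unbounded.

\begin{proposition}\label{P1}
Let $f$ be bw$^*$-lsc, $x_0\in\dom f$, $\ga,\la>0$, and $C\subset X_*$ nonempty and convex.
Suppose that
\[
f(x)+s_C(x-x_0)>f(x_0)-\ga\la\quad\text{for all }x\in\cB_\la(x_0).
\]
Then there are $x\in B_\la(x_0)\cap\dom f$, $x^*\in\sdp f(x)$ and $z\in C$ with $\|x^*+z\|<\ga$.
If $C=-C$, one can also ensure that $f(x)\le f(x_0)$.
\end{proposition}

\begin{proof}
Take $h$ from Lemma~\ref{L1} with $K:=\cB_\la(x_0)$ and $\mu:=f(x_0)-\ga\la$.
The function $\varphi:=f+h+\iota_K$ is bw$^*$-lsc, and $\varphi(x_0)=f(x_0)<\inf\varphi+\ga\la$.
Theorem~\ref{TVP} gives a point $x\in B_\la(x_0)$ minimising $\varphi+g$, where $g\ge0$, $g'(x)\in X_*$, $\|g'(x)\|<\ga$ and $(f+h+g)(x)\le f(x_0)$.
Since $x$ is an interior point of $K$, we have $x^*:=-h'(x)-g'(x)\in\sdp f(x)$.
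Take $z:=h'(x)$.
If $C=-C$, then $h\ge0$, and so $f(x)\le f(x_0)$.
\end{proof}

\begin{corollary}[Dense subdifferentiability]\label{Cdense}
Let $f$ be bw$^*$-lsc, $x_0\in\dom f$ and $\eps>0$.
Then there is an $x\in B_\eps(x_0)$ with $|f(x)-f(x_0)|<\eps$ and $\sdp f(x)\ne\emptyset$.
\end{corollary}

\begin{proof}
Choose a $\la\in(0,\eps)$ with $f>f(x_0)-\eps$ on $\cB_\la(x_0)$, and apply Proposition~\ref{P1} with $C:=\{0\}$ and $\ga:=\eps/\la$.
\end{proof}

The next two examples mark the limits of these statements.
In both, $X=\ell^1=c_0^*$, with unit vectors $e_j$.

\begin{example}
Subdifferentiability cannot be strengthened to differentiability.
The function $f(x):=\sum_jd(x_j,2^{-j}\mathbb Z)$ is Lipschitz and weak$^*$ continuous.
Suppose it has a Fr\'echet derivative $p\in\ell^\infty$ at some $x$.
Since $f(x+2^{-j}e_j)=f(x)$, we get $p_j\to0$.
But there are $t_j\in[0,2^{-j}]$ with $|f(x+t_je_j)-f(x)|\ge2^{-j-2}$, a contradiction.
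\end{example}

\begin{example}
The derivative $g'$ in Theorem~\ref{TVP} cannot be made locally Lipschitz.
The function $f(x):=-\sum_j|x_j|/j$ is weak$^*$ continuous on bounded sets.
If $f+g$ has a local minimum at $x$ and $g'$ is Lipschitz near $x$, then $f(x+v)+f(x-v)-2f(x)\ge-M\|v\|^2$ for some $M$ and all small $v$.
Taking $v:=t_je_j$ with $t_j:=2|x_j|+2^{-j}$, we obtain $1/j\le Mt_j$ for all large $j$.
This is impossible because $\sum_jt_j<\infty$.
Theorem~\ref{TVP}, on the other hand, applies to $f+\iota_{\B_X}$ with $x_0=0$, $\la=1$ and $\eps=2$.
\end{example}

\section{Generalised separation}\label{S3}

\subsection{Dual spaces}

We first separate a single set from a compact convex set of displacements.
The result, Theorem~\ref{Tsep}, has the form of the multidirectional mean value inequality of Clarke and Ledyaev \cite{ClaLed94}, which is known in Hilbert and, more generally, smooth spaces \cite{BorZhu05}.

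\begin{lemma}\label{L3}
Let $\Omega$ be bw$^*$-closed, $u\in\Omega$, and $D\subset X$ be nonempty, convex and weak$^*$ compact, with $(u+D)\cap\Omega=\emptyset$.
Then the convex set
\[
C:=\{z\in X_*\mid\ang{z,d}\le-1\text{ for all }d\in D\}
\]
is nonempty, and there are $x_0\in\Omega\cap(u+[0,1]D)$ and $\la_0>0$ such that $s_C(x-x_0)\ge0$ for all $x\in\Omega\cap\cB_{\la_0}(x_0)$.
\end{lemma}

\begin{proof}
The set of pairs $(t,d)\in[0,1]\times D$ with $u+td\in\Omega$ is nonempty, and compact when $D$ carries the weak$^*$ topology.
Choose such a pair $(t_0,d_0)$ with $t_0$ maximal, and put $x_0:=u+t_0d_0$.
Then $t_0<1$.
By convexity, $x_0+tD\subset u+(t_0+t)D$ for $t>0$, and so
\begin{equation}\label{last}
(x_0+tD)\cap\Omega=\emptyset\quad\text{for all }t\in(0,1-t_0].
\end{equation}
Since $0\notin D$, the number $\la_0:=(1-t_0)\,d(0,D)$ is positive.

Let $x\in\Omega\cap\cB_{\la_0}(x_0)$.
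The ray $L:=\{r(x-x_0)\mid r\ge0\}$ does not meet $D$.
Otherwise $x=x_0+td$ with $d\in D$ and $0<t=\|x-x_0\|/\|d\|\le1-t_0$, contrary to \eqref{last}.
As $L$ is convex and weak$^*$ closed, there is a $z\in X_*$ with $\max_D\ang{z,\cdot}<\inf_L\ang{z,\cdot}$.
This infimum must be $0$.
Thus $\ang{z,x-x_0}\ge0$, and a positive multiple of $z$ lies in $C$.
This proves both $C\ne\emptyset$ (take $x=x_0$) and $s_C(x-x_0)\ge0$.
\end{proof}

\begin{theorem}\label{Tsep}
Under the assumptions of Lemma~\ref{L3}, let $R:=\sup_{d\in D}\|d\|$ and $\de>0$.
Then there are $x\in\Omega\cap B_{R+\de}(u)$ and $x^*\in\Np_\Omega(x)$ such that $\inf_{d\in D}\ang{x^*,d}>0$.
\end{theorem}

\begin{proof}
Take $C$, $x_0$ and $\la_0$ from Lemma~\ref{L3}.
Apply Proposition~\ref{P1} to $f:=\iota_\Omega$ with $\la:=\min\{\la_0,\de\}$ and $\ga:=1/R$.
We obtain $x\in\Omega\cap B_\de(x_0)\subset B_{R+\de}(u)$, $x^*\in\Np_\Omega(x)$ and $z\in C$ with $\|x^*+z\|<1/R$.
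For every $d\in D$, we have $\ang{x^*,d}\ge1-R\|x^*+z\|>0$.
\end{proof}

\begin{remark}
Taking $D$ to be a singleton shows that the points $x$ with $\Np_\Omega(x)\ne\{0\}$ are norm dense in the norm boundary of any bw$^*$-closed set $\Omega$.
For convex sets this is the theorem of Phelps \cite{Phe64} on weak$^*$ support points.
\end{remark}

\begin{corollary}[Separation for a fixed translation]\label{Cfix}
Let $\Omega_1,\ldots,\Omega_n$ be bw$^*$-closed, $\bu\in\Om$, $\ba\in X^n$, $0<\rho<\zeta(\bu+\ba)$ and $\de>0$.
Then there are $\bx\in\Om$ and $x_i^*\in\Np_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$ such that
\begin{equation}\label{fix}
\|\bx-\bu\|<\rho+\|\ba\|+\de,\qquad\sum_{i=1}^n\|x_i^*\|=1,\qquad
\rho\,\Big\|\sum_{i=1}^nx_i^*\Big\|<\ang{\bx^*,\ba}.
\end{equation}
\end{corollary}

\begin{proof}
The set $\Om$ is bw$^*$-closed, the set $D:=\{\ba+\Delta v\mid v\in\rho\B_X\}$ is convex and weak$^*$ compact, and $(\bu+D)\cap\Om=\emptyset$ because $\rho<\zeta(\bu+\ba)$.
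For any $\bx^*$, the infimum of $\ang{\bx^*,\cdot}$ over $D$ equals $\ang{\bx^*,\ba}-\rho\|\sum_ix_i^*\|$.
Apply Theorem~\ref{Tsep} in $X^n$ and normalise the resulting nonzero normal.
\end{proof}

The last inequality in \eqref{fix} ties the normals to the given translation.
It passes to sequences without any loss in the constant.

\begin{theorem}\label{Tnec}
Let $\Omega_1,\ldots,\Omega_n$ be bw$^*$-closed, and $\tal:=\tal(\sigma_0;\siga)<+\infty$.
Then there is an admissible sequence with $x_i^{*k}\in\Np_{\Omega_i}(x_i^k)$ such that $\ang{\bx^{*k},\ba^k}>0$ for all large $k$, and
\begin{equation}\label{nec}
\limsup_{k\to\infty}\Big\|\sum_{i=1}^nx_i^{*k}\Big\|\le
\limsup_{k\to\infty}\frac{\|\ba^k\|}{\ang{\bx^{*k},\ba^k}}\Big\|\sum_{i=1}^nx_i^{*k}\Big\|\le\tal.
\end{equation}
\end{theorem}

\begin{proof}
The infimum defining $\tal$ is attained.
Indeed, there are sequences $\{\bu^k(j)\}_k\subset\Om$ $(j\in\N)$ and integers $k_1<k_2<\ldots$ such that
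\[
\|\bu^k(j)-\bx_0^k\|<\frac1j\quad\text{and}\quad
\frac{\|\ba^k\|}{\zeta(\bu^k(j)+\ba^k)}<\tal+\frac1j\quad\text{for all }k\ge k_j,
\]
and it suffices to put $\bu^k:=\bu^k(j)$ for $k_j\le k<k_{j+1}$.

For $k\ge k_1$, define
\[
\rho^k:=\min\Big\{\frac{k}{k+1}\,\zeta(\bu^k+\ba^k),\;\|\ba^k\|^{1/2}\Big\}.
\]
Then $0<\rho^k<\zeta(\bu^k+\ba^k)$, $\rho^k\to0$ and $\limsup_k\|\ba^k\|/\rho^k\le\tal$.
Let $(\bx^k,\bx^{*k})$ be given by Corollary~\ref{Cfix} for $\bu^k$, $\ba^k$, $\rho^k$ and $\de=1/k$.
For $k<k_1$, repeat the pair with index $k_1$.
By \eqref{fix}, the sequence is admissible, $\ang{\bx^{*k},\ba^k}>0$ for $k\ge k_1$, and the second inequality in \eqref{nec} holds.
The first one follows from $\ang{\bx^{*k},\ba^k}\le\|\ba^k\|$.
\end{proof}

The converse direction uses a known argument; compare \cite{Kru03} and \cite[Section~3]{CKT}.
We give it for $\eps$-normals, as needed in Section~\ref{S3.2}.

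\begin{proposition}\label{Psuf}
Let $X$ be any Banach space, and let $(\bx^k,\bx^{*k})$ be an admissible sequence with $x_i^{*k}\in N^{\eps^k}_{\Omega_i}(x_i^k)$, where $0\le\eps^k\to0$.
Then $\tal(\sigma_0;\siga)\le\limsup_k\|\sum_ix_i^{*k}\|$ for some sequence of translations $\siga$.
\end{proposition}

\begin{proof}
Put $s^k:=\|\sum_ix_i^{*k}\|$ and $\eta^k:=n\eps^k+1/k$.
Fix a $k$ with $\eta^k<1$, put $\rho:=(1-\eta^k)/(s^k+\eta^k)$, and choose a unit vector $\bb\in X^n$ with $\ang{\bx^{*k},\bb}>1-1/k$.
For $\bd:=\bb+\Delta v$ with $\|v\|\le\rho$, we have $\|\bd\|\le1+\rho$ and
\[
\ang{\bx^{*k},\bd}-n\eps^k\|\bd\|>1-\frac1k-\rho s^k-n\eps^k(1+\rho)=\frac\rho k.
\]
Since $\bx^{*k}$ is an $n\eps^k$-normal to $\Om$ at $\bx^k$, there is a $t\in(0,1/k)$ such that $\bx^k+t\bd\notin\Om$ for all these $\bd$.
With $\ba^k:=t\bb$, this gives $\zeta(\bx^k+\ba^k)\ge t\rho$, that is,
\[
\frac{\|\ba^k\|}{\zeta(\bx^k+\ba^k)}\le\frac{s^k+\eta^k}{1-\eta^k}.
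\]
Choose the finitely many remaining $\ba^k\ne0$ arbitrarily, and take $\bu^k:=\bx^k$ in Definition~\ref{D1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
The necessity of the separation conditions follows from Theorem~\ref{Tnec}, and their sufficiency from Proposition~\ref{Psuf} with $\eps^k=0$.
\end{proof}

Under an additional assumption, one can pass to the limit without leaving the predual.
The assumption below is a version of Rockafellar's epi-Lipschitz property \cite{Roc79} for the Mackey topology.
Bewley \cite{Bew72} used this topology to obtain integrable prices in convex economies.

\begin{corollary}[Exact extremal principle]\label{Cexact}
Let $\Omega_1,\ldots,\Omega_n$ be bw$^*$-closed and approximately stationary (in particular, extremal) at $\bar x\in\bigcap_i\Omega_i$.
Suppose that, for each $i<n$, there are an $e_i\in X$ and a nonempty absolutely convex weakly compact set $W_i\subset X_*$ with the following property: for all $x\in\Omega_i$ near $\bar x$ and all $v\in X$ with $s_{W_i}(v)\le1$, one has $x+t(e_i+v)\in\Omega_i$ for all sufficiently small $t>0$.

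Then there are $x_1^*,\ldots,x_n^*\in X_*$, not all zero, such that $\sum_ix_i^*=0$, and each $x_i^*$ is the weak limit of a sequence $x_i^{*k}\in\Np_{\Omega_i}(x_i^k)$ with $\Omega_i\ni x_i^k\to\bar x$.
\end{corollary}

\begin{proof}
Take the sequence from Theorem~\ref{Tmain}.
Let $i<n$, and let $k$ be large.
Then $\ang{x_i^{*k},v}\le-\ang{x_i^{*k},e_i}$ whenever $s_{W_i}(v)\le1$.
By the bipolar theorem,
\begin{equation}\label{bip}
x_i^{*k}\in|\ang{x_i^{*k},e_i}|\,W_i\subset\|e_i\|W_i.
\end{equation}
By the Eberlein--\v Smulian theorem, we may assume that $x_i^{*k}$ converges weakly to some $x_i^*\in X_*$ for each $i<n$.
By \GS, $x_n^{*k}$ converges weakly to $x_n^*:=-\sum_{i<n}x_i^*$.
If all the limits were zero, \eqref{bip} would give $\|x_i^{*k}\|\to0$ for $i<n$, and \GS\ would give $\|x_n^{*k}\|\to0$.
This contradicts $\sum_i\|x_i^{*k}\|=1$.
\end{proof}

\subsection{Arbitrary Banach spaces}\label{S3.2}

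In spaces which are not duals, such as $L^1[0,1]$ and $C[0,1]$, the covering argument can be carried out in the bidual.
A set is \emph{boundedly weakly compact} if its intersections with closed balls are weakly compact.

\begin{theorem}\label{Tall}
Let $X$ be any Banach space, $\Omega_1,\ldots,\Omega_n$ be weakly closed, $\Omega_1$ be boundedly weakly compact, $\sigma_0\subset\Om$ and $\al>0$.
The collection is approximately $\al$-stationary (resp., approximately stationary) at $\sigma_0$ if and only if there are numbers $0\le\eps^k\to0$ and an admissible sequence with $x_i^{*k}\in N^{\eps^k}_{\Omega_i}(x_i^k)$ satisfying \GSa\ (resp., \GS).
If all the sets are boundedly weakly compact, one can take $\eps^k=0$.
\end{theorem}

\begin{proof}
The sufficiency follows from Proposition~\ref{Psuf}.
If all the sets are boundedly weakly compact, they are bw$^*$-closed in $X^{**}$.
The number $\tal(\sigma_0;\siga)$ is the same in $X$ and in $X^{**}$, so Theorem~\ref{Tnec} gives Fr\'echet normals in the predual $X^*$.

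In the general case, let $\bu$, $\ba$, $\rho$ and $\de$ be as in Corollary~\ref{Cfix}.
We show that \eqref{fix} holds with some $\bx\in\Om$ and $x_i^*\in N^{\|\ba\|}_{\Omega_i}(x_i)$.
The proof of Theorem~\ref{Tnec} then applies unchanged and gives the necessity, with $\eps^k=\|\ba^k\|$ for large $k$.

Put $R:=\rho+\|\ba\|+\de$.
Let $G_i$ be the weak$^*$ closure of $\Omega_i\cap\cB_R(u_i)$ in $X^{**}$, and
\[
G:=G_1\times\ldots\times G_n,\qquad D:=\{\ba+\Delta v\mid v\in\rho\B_{X^{**}}\}.
\]
By the assumptions, $G_1\subset X$ and $G\cap X^n\subset\Om$.
If a point $\bu+t(\ba+\Delta v)$ belongs to $G$, then its first component shows that $tv\in X$.
Therefore
\[
G\cap(\bu+[0,1]D)\subset\Om.
\]
Since $\rho<\zeta(\bu+\ba)$, it follows that $G\cap(\bu+D)=\emptyset$.
Lemma~\ref{L3}, applied to $G$ in $(X^{**})^n$, gives a set $C\subset(X^*)^n$, a number $\la_0>0$ and a point $\bx_0$, which lies in $\Om$ by the displayed inclusion.

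Put $\la:=\min\{\la_0,\de\}$ and $S:=\Om\cap\cB_\la(\bx_0)$.
Then $S\subset G$, because $\|\bx_0-\bu\|\le\rho+\|\ba\|$.
Apply Lemma~\ref{L1} in $(X^{**})^n$ to $\iota_G$, the closed ball of radius $\la$ about $\bx_0$, and $\mu:=-\la$.
We obtain an elementary function $h$ with derivatives in $C$ such that $h(\bx_0)=0<\inf_Sh+\la$.
By Ekeland's principle in $X^n$, some $\bx\in\Om\cap B_\la(\bx_0)$ minimises $h+\|\cdot-\bx\|$ over $S$.
Hence $\by^*:=-h'(\bx)$ is a $1$-normal to $\Om$ at $\bx$.
The inclusion $-\by^*\in C$ means that
\[
\ang{\by^*,\ba}-\rho\,\Big\|\sum_{i=1}^ny_i^*\Big\|\ge1.
\]
In particular, $\|\by^*\|\ge1/\|\ba\|$.
Thus $\bx^*:=\by^*/\|\by^*\|$ is an $\|\ba\|$-normal to $\Om$ at $\bx$, and \eqref{fix} holds.
\end{proof}

The next example shows that compactness cannot be omitted from Theorem~\ref{Tall}.
It also shows that Theorem~\ref{Tmain} fails if just one of the sets is closed and convex instead of bw$^*$-closed, even when normals from the whole of $X^*$ are allowed.

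\begin{example}\label{Esharp}
Let $X:=\ell^1\times\ell^1=(c_0\times c_0)^*$, and
\[
\Omega_1:=\{(y,w)\mid w_j=|y_j|\text{ for all }j\},\qquad
\Omega_2:=\Big\{(y,w)\;\Big|\;\sum_jw_j\ge\|y\|\Big\}.
\]
The set $\Omega_1$ is weak$^*$ closed and $\Omega_2$ is a closed convex cone, so both are weakly closed.
The pair is extremal at $0$, since $(\Omega_1-(0,te_1))\cap\Omega_2=\emptyset$ for all $t>0$.
Let $x_1^*$ and $x_2^*$ be $\eps$-normals to $\Omega_1$ and $\Omega_2$ at any points, with $\|x_1^*\|+\|x_2^*\|=1$.
We claim that $s:=\|x_1^*+x_2^*\|\ge\frac15-2\eps$.

Write $x_1^*=(p,q)\in\ell^\infty\times\ell^\infty$, and let $(y,w)\in\Omega_1$ be its base point.
For a fixed small $t>0$, replacing $(y_j,w_j)$ by $(t,t)$ or by $(-t,t)$ gives two points of $\Omega_1$ whose distances from $(y,w)$ tend to $t$ as $j\to\infty$.
Add the two corresponding inequalities from the definition of an $\eps$-normal, divide by $2t$, and let first $j\to\infty$ and then $t\downarrow0$.
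This gives $\limsup_jq_j\le\eps$.

By convexity, $x_2^*$ is within distance $\eps$ of a functional $y^*=(p',q')$ which is nonpositive on $\Omega_2$.
This cone contains $\pm(0,e_i-e_j)$ and $(\pm e_j,e_j)$.
Hence there is a $\mu\ge0$ with $q'_j=-\mu$ and $|p'_j|\le\mu$ for all $j$.
It follows that $s\ge\|q+q'\|_\infty-\eps\ge\mu-2\eps$ and $\|x_2^*\|\le2\mu+\eps\le2s+5\eps$.
Therefore $1\le s+2\|x_2^*\|\le5s+10\eps$, as claimed.
\end{example}

\section{Sequential necessary optimality conditions and metric regularity}\label{S4}

We return to a dual space $X$ and begin with a sum rule in which none of the functions has to be Lipschitz.
In smooth spaces, rules of this kind are obtained from uniform lower semicontinuity; see \cite[Chapter~3]{BorZhu05}.

\begin{theorem}[Fuzzy sum rule]\label{Tsum}
Let $f_1,\ldots,f_n$ be bw$^*$-lsc and finite at $w$, and $\ga\ge0$.
Suppose that $\sum_if_i+\ga\|\cdot-w\|$ has a local minimum at $w$.
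Then, for any $\eps>0$, there are $x_i\in B_\eps(w)$ with $|f_i(x_i)-f_i(w)|<\eps$, and $x_i^*\in\sdp f_i(x_i)$ $(i=1,\ldots,n)$ such that $\|\sum_ix_i^*\|<\ga+\eps$.
\end{theorem}

\begin{proof}
Choose a $\la\in(0,\eps)$ such that $w$ is a minimiser on $\cB_\la(w)$, and $f_i>f_i(w)-\eps/n$ on this ball for all $i$.
Put $\varphi(\bx):=\sum_if_i(x_i)$ and $C:=\{\bz\in X_*^n\mid\sum_iz_i=0\}$.
The function $s_C$ vanishes on the diagonal of $X^n$ and equals $+\infty$ elsewhere.
Hence
\[
\varphi(\bx)+s_C(\bx-\Delta w)>\varphi(\Delta w)-(\ga+\eps)\la\quad\text{for all }\bx\in\cB_\la(\Delta w).
\]
Proposition~\ref{P1} gives $\bx\in B_\la(\Delta w)$ with $\varphi(\bx)\le\varphi(\Delta w)$, as well as $\bx^*\in\sdp\varphi(\bx)$ and $\bz\in C$ with $\|\bx^*+\bz\|<\ga+\eps$.
Then $x_i^*\in\sdp f_i(x_i)$ and $\|\sum_ix_i^*\|=\|\sum_i(x_i^*+z_i)\|<\ga+\eps$.
Finally,
\[
-\eps<f_i(x_i)-f_i(w)\le\sum_{j\ne i}\big(f_j(w)-f_j(x_j)\big)<\eps.\qedhere
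\]
\end{proof}

Now consider the problem
\begin{equation}\tag{$P$}\label{P}
\text{minimise }f(x)\quad\text{subject to }x\in\Omega,
\end{equation}
whose infimum need not be attained.
Following \cite[Section~4]{CKT}, we associate with a sequence $\sigma=\{x^k\}\subset\Omega\cap\dom f$ the number
\[
\kappa(\sigma):=\inf\;\limsup_{k\to\infty}\frac{f(u^k)-\inf_{\Omega\cap\cB_{\rho^k}(u^k)}f}{\rho^k}.
\]
The outer infimum is over all sequences $0<\rho^k\to0$ and $\{u^k\}\subset\Omega\cap\dom f$ with $u^k-x^k\to0$ and $f(u^k)-f(x^k)\to0$.
Using open balls would give the same number.
The approximately stationary sequences of \cite{CKT} satisfy $\kappa(\sigma)=0$.
They include all minimising sequences when $\inf_\Omega f$ is finite.

\begin{theorem}[Sequential multiplier rule]\label{Tmult}
Let $f$ be bw$^*$-lsc, $\Omega$ be bw$^*$-closed, and $\kappa(\sigma)<+\infty$.
Then there are $x_1^k\in\dom f$, $x_2^k\in\Omega$, $x_1^{*k}\in\sdp f(x_1^k)$ and $x_2^{*k}\in\Np_\Omega(x_2^k)$ such that
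\[
x_1^k-x^k\to0,\quad x_2^k-x^k\to0,\quad f(x_1^k)-f(x^k)\to0,\quad
\limsup_{k\to\infty}\|x_1^{*k}+x_2^{*k}\|\le\kappa(\sigma).
\]
\end{theorem}

\begin{proof}
By the diagonal argument in the proof of Theorem~\ref{Tnec}, the infimum defining $\kappa(\sigma)$ is attained by some $\{u^k\}$ and $\{\rho^k\}$.
Let $\ga^k$ be the $k$th quotient plus $1/k$.
It is finite, since $f$ is bounded below on balls, and $\limsup_k\ga^k=\kappa(\sigma)$.

Apply Ekeland's principle to $f+\iota_{\Omega\cap\cB_{\rho^k}(u^k)}$.
It gives a point $w^k\in\Omega\cap B_{\rho^k}(u^k)$ with $f(u^k)-\ga^k\rho^k<f(w^k)\le f(u^k)$ at which $f+\iota_\Omega+\ga^k\|\cdot-w^k\|$ has a local minimum.
In particular, $w^k-x^k\to0$ and $f(w^k)-f(x^k)\to0$.
It remains to apply Theorem~\ref{Tsum} to $f$ and $\iota_\Omega$ at $w^k$ with $\eps=1/k$.
\end{proof}

\begin{remark}
For problem \eqref{P} with data closed in norm, \cite[Section~4]{CKT} gives an alternative between a multiplier rule with bounded multipliers and a singular case.
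Outside Asplund spaces, it is stated in terms of Clarke's constructions.
Theorem~\ref{Tmult} has no singular case, and its multipliers are Fr\'echet subgradients and normals in the predual.
They need not be bounded, as the example $X=\R$, $f(x)=-\sqrt{|x|}$, $\Omega=\{0\}$ shows.
\end{remark}

Our last result is the counterpart of Theorem~\ref{Tmain} for mappings.
Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\gph F$, and put $\Gamma_\de:=\gph F\cap B_\de(\bar x,\bar y)$.
The \emph{modulus of surjection} $\sur F(\bar x,\bar y)$ is the supremum of the numbers $r>0$ for which there is a $\de>0$ such that
\begin{equation}\label{cov}
B_{rt}(y)\subset F(\cB_t(x))\quad\text{for all }(x,y)\in\Gamma_\de\text{ and }t\in(0,\de);
\end{equation}
it equals $0$ if there is no such $r$.
It is the reciprocal of the modulus of metric regularity.
In Asplund spaces it is computed by the Fr\'echet coderivative criterion \cite{Mor06,Iof17}.

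\begin{theorem}[Dual criterion for metric regularity]\label{Tsur}
Let $X$ and $Y$ be dual Banach spaces, and $\gph F$ be bw$^*$-closed.
Then
\[
\sur F(\bar x,\bar y)=\sup_{\de>0}\,\inf\big\{\|x^*\|\;\big|\;(x,y)\in\Gamma_\de,\;(x^*,y^*)\in\Np_{\gph F}(x,y),\;\|y^*\|=1\big\}.
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $\vartheta$.
Suppose that \eqref{cov} holds, and let $(x^*,y^*)$ with $\|y^*\|=1$ be a Fr\'echet normal to $\gph F$ at $(x,y)\in\Gamma_\de$.
If $\|b\|<r$ and $t\in(0,\de)$, then $(x+tv_t,y+tb)\in\gph F$ for some $v_t\in\B_X$.
Letting $t\downarrow0$ gives $\ang{y^*,b}\le\|x^*\|$.
Hence $r\le\|x^*\|$, and so $\sur F(\bar x,\bar y)\le\vartheta$.

Conversely, let $r>\sur F(\bar x,\bar y)$ and $\de>0$.
Since \eqref{cov} fails, there are $(x,y)\in\Gamma_\de$, $t\in(0,\de)$ and $b\in Y$ with $\|b\|<rt$ such that $(x,y)+D$ misses $\gph F$, where $D:=t\B_X\times\{b\}$.
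Theorem~\ref{Tsep} gives a point $(x',y')\in\Gamma_{(3+r)\de}$ and a normal $(x^*,y^*)\in\Np_{\gph F}(x',y')$ with $t\|x^*\|<\ang{y^*,b}$.
Thus $y^*\ne0$ and $\|x^*\|<r\|y^*\|$.
As $\de$ is arbitrary, $\vartheta\le r$.
\end{proof}

\section{Conclusions}\label{S5}

For weak$^*$ closed sets and weak$^*$ lower semicontinuous functions, the basic tools of Fr\'echet variational analysis are available in every dual Banach space.
These are the smooth variational principle, the extended extremal principle at a point or along a sequence, the fuzzy sum rule, and the dual criterion for metric regularity.
Their constants are the same as in Asplund spaces, and all the dual vectors can be taken in the predual.
By Example~\ref{Esharp}, weak$^*$ closedness cannot be relaxed to weak closedness in the extremal principle, even for one of the sets.

In spaces which are not duals, Theorem~\ref{Tall} gives only $\eps$-normals unless all the sets are boundedly weakly compact.
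We do not know whether Fr\'echet normals suffice there.
In particular, we do not know whether every nonempty proper weakly closed subset of a Banach space has a nonzero Fr\'echet normal at some point.

\end{document}
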